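\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Rms}{R_{\mathrm{ms}}}
\newcommand{\bM}{\mathbf{M}}

\title{Multi-Library Coded Caching with Unequal Caches: The Price of Memory-Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahraei and Gastpar proved that coding across libraries cannot lower the worst-case delivery rate when all libraries have the same number of files, and conjectured that this hypothesis can be removed. Their proof also works for caches of unequal sizes. We show that in this generality the hypothesis is necessary: with at least two users and at least two files per library, memory-sharing is optimal for all cache sizes if and only if the libraries have equally many files. For two users we find the exact memory-rate tradeoff for any number of libraries. We prove that memory-sharing then loses a factor of at most $4/3$, and that this constant is best possible. For $K$ users we find the exact tradeoff when the caches can together hold $K-1$ copies of the data and the numbers of files are within a factor $(K+1)/(K-1)$ of each other. In this range memory-sharing is optimal for equal caches, but an arbitrarily small imbalance can make it suboptimal. Our converse bounds hold for arbitrary, possibly nonlinear, placement and delivery.
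\end{abstract}

\section{Introduction}

A Content Delivery Network (CDN) carries the catalogs of many providers to devices whose storage capacities vary widely. Coded caching \cite{MN} uses this storage to let one transmission serve several requests. An operator must therefore decide whether to run one caching scheme per catalog or a single scheme that mixes them.

Sahraei and Gastpar \cite{SG} formalized this question. In their model the server holds several libraries and every user requests one file from each. Under \emph{memory-sharing}, every cache is divided among the libraries and every library is served by its own optimal scheme. They proved that this is optimal when the libraries have equally many files, and conjectured that it is always optimal. Their users have caches of the same size, but their proof never uses this fact. We ask how far their theorem extends when the caches may differ, and how much can be gained where it fails.

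Our main contribution is a scheme that codes across libraries, together with a converse bound that matches it in several regimes. Assuming that every library has at least two files, we obtain the following results.
\begin{itemize}
\item For two users we determine the optimal rate for all libraries and all cache sizes (Theorem \ref{thm:two}).
\item For $K$ users we determine it when the total memory is at least $K-1$ times the size of the data and the numbers of files differ by a factor of at most $(K+1)/(K-1)$ (Theorem \ref{thm:K}). In this range memory-sharing is optimal for equal caches, as conjectured, but can fail for caches that are arbitrarily close to equal (Theorem \ref{thm:edge}).
\item For every $K\ge2$ and every collection of libraries that do not all have the same number of files, there are cache sizes for which memory-sharing is strictly suboptimal (Theorem \ref{thm:iff}).
\item For two users the supremum of the ratio between the memory-sharing rate and the optimal rate is exactly $4/3$. For every larger $K$ it is at least $4/3$ (Theorem \ref{thm:price}). With small caches and large libraries the difference between the two rates can grow linearly in $K$ (Theorem \ref{thm:many}).
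\end{itemize}
All our separations use unequal caches. We do not settle the conjecture of \cite{SG} for equal caches in general.

In practical terms, splitting one CDN into several isolated ones can raise the peak traffic by almost a third. The schemes in these examples store uncoded bits and send XORs. They fill the small caches from libraries with few files and the large caches from libraries with many files, so that every user holds equally useful side information.

Unequal caches have been studied extensively for one library. Known results include order-optimal schemes \cite{WLTL}, optimized uncoded placement and the exact rate for large total memory \cite{IZY}, and exact solutions for two users and two files \cite{YG,CPW}. For several libraries and equal caches, Hachem, Karamchandani and Diggavi \cite{HKD} proved that memory-sharing is order-optimal under regularity conditions. They also found that merging libraries helps in a different model, where each cache serves a single request. The closest result to ours is that of Cao \emph{et al.} \cite{Cao}, who solved the two-user problem with one library and unequal caches. It is the one-library case of Theorem \ref{thm:two}, and we use their coded placement as a building block. Our converse adapts three earlier ideas: concatenating files \cite{SG}, averaging over file labels \cite{Tian}, and exploiting requests that many users have in common \cite[Thm.~4]{YMA}.

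Section \ref{sec:example} gives a small example and Section \ref{sec:formal} defines the model. Section \ref{sec:main} contains the general bounds. In Section \ref{sec:optimal} we derive the exact tradeoffs and compare them with memory-sharing.

\section{Motivating Example}
\label{sec:example}

Let Library 1 contain $A_1,A_2$ and let Library 2 contain $B_1,\dots,B_6$, all of unit size. User 1 can store two files and User 2 can store six. We place Library 1 in the first cache and Library 2 in the second. If User 1 requests $(A_i,B_j)$ and User 2 requests $(A_{i'},B_{j'})$, the single transmission $B_j\oplus A_{i'}$ serves both. The rate is $1$.

Under memory-sharing, suppose User $k$ gives $m_k$ to Library 1 and $m_k'$ to Library 2. The two delivery rates satisfy
\begin{equation*}
r_1\ge 1-\tfrac{3}{10}m_1-\tfrac15m_2,\qquad
r_2\ge 2-\tfrac{3}{10}m_1'-\tfrac15m_2'.
\end{equation*}
The first inequality is a weighted average of the cut-set bounds $r_1\ge1-m_k/2$. The second is the bound $r\ge2-3m'_1/N-(m'_2-m'_1)/(N-1)$ of \cite[Thm.~1]{Cao} at $N=6$. Since $m_1+m_1'=2$ and $m_2+m_2'=6$, every allocation has $r_1+r_2\ge 6/5$. We will see that with larger libraries this ratio approaches $4/3$, and that with two users it never exceeds $4/3$.

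\section{Statement of the Problem}
\label{sec:formal}

We use the model of \cite{SG} with individual cache sizes. There are $K\ge2$ users and $L$ libraries. Library $\ell$ has $N_\ell$ files of $\alpha^{(\ell)}F$ bits each, where $\alpha^{(\ell)}>0$ and $\sum_\ell\alpha^{(\ell)}=1$. All files are independent and uniformly distributed. Throughout the paper,
\begin{equation*}
2\le N_1\le\dots\le N_L .
\end{equation*}
The normalized size of the data is $T=\sum_\ell\alpha^{(\ell)}N_\ell$.

In the placement phase User $k$ stores an arbitrary function $Z_k$ of the files, of at most $M_kF$ bits, where $0\le M_k\le T$. We write $\bM=(M_1,\dots,M_K)$ and call $D_k=T-M_k$ the \emph{deficit} of User $k$. In the delivery phase every user requests one file from each library. The server broadcasts at most $RF$ bits, and each user decodes from the broadcast and her cache, knowing all requests. The rate $R$ is achievable if, for every $\epsilon>0$ and all large $F$, some code has error probability at most $\epsilon$ for every request pattern, user and library. The infimum of achievable rates is $R^*(\bM)$.

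Let $R_\ell^*$ be the same function for the network that contains only Library $\ell$, with memory and rate still measured in units of $F$ bits. The best memory-sharing rate is
\begin{equation*}
\Rms(\bM)=\min\sum_{\ell=1}^L R^*_\ell\big(m_1^{(\ell)},\dots,m_K^{(\ell)}\big),
\end{equation*}
where $0\le m_k^{(\ell)}\le\alpha^{(\ell)}N_\ell$ and $\sum_\ell m_k^{(\ell)}=M_k$. Thus each user may divide her cache in her own way, and each library may use any code. The minimum exists because $R^*_\ell$ is continuous: bits removed from a cache can be appended to the broadcast. For the same reason we ignore rounding to whole bits. By time-sharing, $R^*$ and $\Rms$ are convex. Both are nonincreasing, and $R^*\le\Rms$.

Our results depend on the libraries through
\begin{equation*}
s_n=\sum_{\ell:\,N_\ell\ge n}\alpha^{(\ell)},\qquad
\Phi(z)=\sum_{n=1}^{N_L}\min\{s_n,z\}\quad(z\ge0).
\end{equation*}
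The sequence $s_n$ is nonincreasing and equals $1$ for $n\le N_1$. The function $\Phi$ is concave, maps $[0,1]$ bijectively onto $[0,T]$, and equals $T$ for $z\ge1$. We write $\Phi^{-1}:[0,T]\to[0,1]$ for the inverse.

To interpret $\Phi$, arrange the libraries along $[0,1)$ in the order $L,L-1,\dots,1$. Library $\ell$ occupies an interval of length $\alpha^{(\ell)}$, which indexes the bit positions of its files. A user \emph{stores} an interval $E$ if she stores these positions of all the corresponding files. Position $z$ belongs to a library with $|\{n:s_n>z\}|$ files, so storing $[z,z')$ takes memory $\Phi(z')-\Phi(z)$. The files requested by User $k$ form one string $V_k$ indexed by $[0,1)$, and $V_k(E)$ denotes its restriction to $E$.

\section{General Results: Achievability and Converse Bounds}
\label{sec:main}

\subsection{Achievability}

Our first scheme sends a single XOR, as in the large-memory scheme of \cite{MN}, but its terms may come from different libraries.

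\begin{theorem}
\label{thm:achK}
Order the users so that $D_1\ge\dots\ge D_K$. If $\rho\ge0$ satisfies
\begin{equation}
D_1+\dots+D_j\le\Phi(j\rho)\quad\text{for all }j\in[K],
\label{eq:major}
\end{equation}
then $R^*(\bM)\le\rho$.
\end{theorem}

\begin{IEEEproof}
Let $E_j=[(j-1)\rho,j\rho)\cap[0,1)$ and $c_j=\Phi(j\rho)-\Phi((j-1)\rho)$. Fix a permutation $\sigma$ of $[K]$. User $k$ stores everything except $E_{\sigma(k)}$. The server sends $\bigoplus_kV_k(E_{\sigma(k)})$, padding with zeros to length $\rho F$. Each user knows all terms but her own, so rate $\rho$ is achievable with the deficit vector $c_\sigma=(c_{\sigma(k)})_k$.

It remains to show that $D$ is dominated coordinatewise by a convex combination of the $c_\sigma$. This is a standard majorization argument. If it were false, some $\lambda\ge0$ would satisfy $\lambda\cdot D>\max_\sigma\lambda\cdot c_\sigma$. Sorting $\lambda$ in decreasing order preserves this inequality. With $\lambda_{K+1}=0$, however, \eqref{eq:major} gives
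\begin{equation*}
\lambda\cdot D=\sum_j(\lambda_j-\lambda_{j+1})(D_1+\dots+D_j)\le\lambda\cdot c,
\end{equation*}
a contradiction.
\end{IEEEproof}

For two users we extend the scheme to small caches. For $0\le\eta\le\rho\le1$ define
\begin{equation*}
\Psi(\rho,\eta)=2\rho+\sum_{n=2}^{N_L}\min\{2\rho,\;s_n+\eta,\;2s_n\}.
\end{equation*}

\begin{theorem}
\label{thm:ach2}
Let $K=2$ and $0\le\eta\le\rho\le1$. If
\begin{equation}
\max\{D_1,D_2\}\le\Phi(\rho),\qquad D_1+D_2\le\Psi(\rho,\eta),
\label{eq:twocond}
\end{equation}
then $R^*(\bM)\le\rho+\eta$.
\end{theorem}

\begin{IEEEproof}
Put $\tau=\min\{1,2\rho-\eta\}\ge\rho$ and $\gamma=2\rho-\eta-\tau\ge0$. Cut $[0,1)$ into
\begin{gather*}
E_0=[0,\eta),\quad E_1=[\eta,\eta+\gamma),\quad E_2=[\eta+\gamma,\rho),\\
E_3=[\rho,\tau),\quad E_4=[\tau,1).
\end{gather*}
Both $E_2$ and $E_3$ have length $\tau-\rho$. User 1 stores $E_3$ and $E_4$. User 2 stores $E_2$ and $E_4$. On $E_1$ she also stores the XORs of consecutive files of each library, as in \cite{Cao}, so that any one file of a library reveals the others there. The server sends
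\begin{equation*}
V_1(E_0),\quad V_2(E_0),\quad V_1(E_1),\quad V_1(E_2)\oplus V_2(E_3).
\end{equation*}
Both users can decode, and the rate is $2\eta+\gamma+\tau-\rho=\rho+\eta$.

The deficit of User 1 is $\Phi(\rho)$, and the two deficits add up to $\Phi(\eta)+\Phi(\tau)+\gamma$. This sum equals $\Psi=\Psi(\rho,\eta)$. Indeed, the terms with $n=1$ contribute $\eta+\tau$, which is $2\rho-\gamma$, and for $0\le s\le1$,
\begin{equation*}
\min\{s,\eta\}+\min\{s,\tau\}=\min\{2\rho,s+\eta,2s\}.
\end{equation*}
Note that $\Psi\le2\Phi(\rho)$. Exchanging the users and time-sharing gives every deficit pair $(x,\Psi-x)$ with $\Psi-\Phi(\rho)\le x\le\Phi(\rho)$. By \eqref{eq:twocond}, the pair with $x=\max\{D_1,\Psi-\Phi(\rho)\}$ is among these and dominates $(D_1,D_2)$.
\end{IEEEproof}

\subsection{Converse}

In the next theorem, $u_k$ measures how much of a request is missing from the cache of User $k$. The difference $R-u_k$ then limits how much of a broadcast can remain unknown to her after she has decoded.

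\begin{theorem}
\label{thm:conv}
Let $R=R^*(\bM)$. There are numbers $u_1,\dots,u_K\in[0,\min\{R,1\}]$ such that every sequence of distinct users $k_1,\dots,k_j$ satisfies
\begin{multline}
\sum_{i=1}^jD_{k_i}\le\sum_{i=1}^ju_{k_i}+\sum_{n=2}^{N_L}\min\Big\{\sum_{i=1}^j\min\{s_n,u_{k_i}\},\\
s_n+\sum_{i=1}^j(i-1)(R-u_{k_i})\Big\}.
\label{eq:conv}
\end{multline}
In particular, $D_k\le\Phi(u_k)$ for every $k$.
\end{theorem}

\begin{IEEEproof}
Fix a code of rate $R'>R$ and error probability $\epsilon$. We write $\delta$ for any term of order $O(1+\epsilon F)$, with a constant that depends only on the network.

Choose a numbering of the files in each library. Let $W_n$ be the tuple of the $n$th files of all libraries with $N_\ell\ge n$, so that $H(W_n)=s_nF$. A user \emph{asks for $W_n$} if she requests these files, and the first file of every other library. Suppose User $k$ asks for $W_1$ and the server sends $X$. By Fano's inequality,
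\begin{align}
0\le H(X|Z_k,W_1)&=H(X|Z_k)-I(X;W_1|Z_k)\nonumber\\
&\le R'F-H(W_1|Z_k)+\delta.
\label{eq:leak}
\end{align}

Fix $A\subseteq\{2,\dots,N_L\}$. Let $W_A=(W_n)_{n\in A}$ and $Y=(W_n)_{n\notin A}$, so that $Y$ includes $W_1$. For $i\in[j]$ and $n\in A$, let $X_{i,n}$ be the broadcast sent when User $k_i$ asks for $W_n$ and everyone else asks for $W_1$. Put $X_i=(X_{i,n})_{n\in A}$ and $X_{<i}=(X_1,\dots,X_{i-1})$. The broadcasts are functions of the files, so
\begin{align}
F\sum_{n\in A}s_n&\ge H(X_1,\dots,X_j|Y)\nonumber\\
&\ge\sum_iH(X_i|X_{<i},Y,Z_{k_i})\nonumber\\
&\ge\sum_i\big[H(X_i|Y,Z_{k_i})-H(X_{<i}|Y,Z_{k_i})\big].
\label{eq:chain}
\end{align}
User $k_i$ can decode $W_A$ from $X_i$, and $H(W_A,Y|Z_{k_i})\ge D_{k_i}F$. Therefore
\begin{align}
H(X_i|Y,Z_{k_i})&\ge H(W_A|Y,Z_{k_i})-\delta\nonumber\\
&\ge D_{k_i}F-\sum_{n\notin A}H(W_n|Z_{k_i})-\delta.
\label{eq:first}
\end{align}
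She asks for $W_1$ in each of the $(i-1)|A|$ broadcasts in $X_{<i}$. Hence \eqref{eq:leak} gives
\begin{multline}
H(X_{<i}|Y,Z_{k_i})\\
\le(i-1)|A|\big(R'F-H(W_1|Z_{k_i})\big)+\delta.
\label{eq:second}
\end{multline}

We now average over all numberings, chosen uniformly and independently for the different libraries. Define $u_k\in[0,1]$ as the average of $H(W_1|Z_k)/F$. The set of files in $W_n$ has the same distribution as the set of files in $W_1$ that come from libraries with $N_\ell\ge n$. So the average of $H(W_n|Z_k)/F$ is at most $\min\{s_n,u_k\}$. Combining \eqref{eq:chain}--\eqref{eq:second} yields
\begin{multline*}
\sum_iD_{k_i}\le\sum_{n\notin A}\sum_i\min\{s_n,u_{k_i}\}\\
+\sum_{n\in A}\Big(s_n+\sum_i(i-1)(R'-u_{k_i})\Big)+\frac\delta F,
\end{multline*}
and \eqref{eq:leak} yields $u_k\le R'+\delta/F$. The numbers $u_k$ depend neither on $A$ nor on the sequence of users. Let $\epsilon\to0$, $F\to\infty$ and $R'\to R$ along codes for which all $u_k$ converge. Minimizing over $A$ proves \eqref{eq:conv}.
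\end{IEEEproof}

To analyze memory-sharing, we apply Theorem \ref{thm:conv} to one library and rescale. Suppose the library has $N$ files of size $\alpha$, receives memory $m_k$ from User $k$, and has optimal rate $r$. Put $d_k=N\alpha-m_k$. Then there are $u_k\in[0,\min\{r,\alpha\}]$ with
\begin{equation}
d_k\le Nu_k
\label{eq:one}
\end{equation}
and, for distinct $k_1,\dots,k_j$ and $U=\sum_iu_{k_i}$,
\begin{multline}
\sum_id_{k_i}\le U+(N-1)\\
\times\min\Big\{U,\;\alpha+\sum_i(i-1)(r-u_{k_i})\Big\}.
\label{eq:single}
\end{multline}
For any allocation, the numbers $d_k$ of the $L$ libraries add up to $D_k$.

\section{Optimality Results}
\label{sec:optimal}

\subsection{Exact Memory-Rate Tradeoffs}

For two users our bounds coincide everywhere.

\begin{theorem}
\label{thm:two}
For $K=2$, the rate $R^*(\bM)$ is the minimum of $\rho+\eta$ over all $0\le\eta\le\rho\le1$ that satisfy \eqref{eq:twocond}.
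\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:ach2} gives the upper bound. For the lower bound, take $R,u_1,u_2$ from Theorem \ref{thm:conv}. Put $\rho=\max\{u_1,u_2\}$ and $\eta=\min\{\rho,R-\rho\}$. Then $\rho+\eta\le R$ and $D_k\le\Phi(\rho)$. Applying \eqref{eq:conv} with $u_{k_2}=\rho$ gives
\begin{equation*}
D_1+D_2\le2\rho+\sum_{n\ge2}\min\{2\rho,\,2s_n,\,s_n+R-\rho\}.
\end{equation*}
The right side equals $\Psi(\rho,\eta)$, because $\min\{2\rho,2s_n\}\le s_n+\rho$.
\end{IEEEproof}

For more users they coincide when the memory is large and the libraries have comparable numbers of files.

\begin{theorem}
\label{thm:K}
Suppose $\sum_kM_k\ge(K-1)T$, and order the users so that $D_1\ge\dots\ge D_K$. If $(K-1)N_L\le(K+1)N_1$, then
\begin{equation}
R^*(\bM)=\max_{j\in[K]}\frac{\Phi^{-1}(D_1+\dots+D_j)}{j}.
\label{eq:K}
\end{equation}
The condition on the libraries may be replaced by the weaker condition that $(j-1)N_L\le(j+1)N_1$ for some $j$ attaining the maximum.
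\end{theorem}

\begin{IEEEproof}
The right side is defined because $\sum_kD_k\le T$. By Theorem \ref{thm:achK} it is an upper bound on $R=R^*(\bM)$. Let $j$ be a maximizer with $(j-1)N_L\le(j+1)N_1$. The upper bound shows $jR\le1$, so $m=\max\{n:s_n\ge jR\}$ is at least $N_1$.

Put $g=\sum_{k\le j}(R-u_k)\ge0$. Apply \eqref{eq:conv} to the sequence $1,\dots,j$ and to its reverse. For $n\le m$ bound the $n$th term by $\sum_{k\le j}u_k=jR-g$. For $n>m$ use the second entry of the minimum. The average of the two inequalities is
\begin{align*}
\sum_{k\le j}D_k&\le m(jR-g)+\sum_{n>m}\Big(s_n+\frac{j-1}{2}\,g\Big)\\
&=\Phi(jR)+\frac g2\big[(j-1)N_L-(j+1)m\big].
\end{align*}
The bracket is not positive, so $jR\ge\Phi^{-1}(D_1+\dots+D_j)$.
\end{IEEEproof}

The ratio $(K+1)/(K-1)$ cannot be increased. Let all $D_k=T/K$, so that \eqref{eq:K} evaluates to $1/K$. This is the rate of the scheme of \cite{MN} with proportional allocation. Now move a small amount $x$ of every cache from Library $L$ to Library 1. The rate of that scheme changes by $x\frac{K+1}{(K-1)N_L}-\frac{x}{N_1}$, which is negative when $(K-1)N_L>(K+1)N_1$.

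\subsection{When Memory-Sharing Is Optimal}

We can now show that the hypothesis of \cite[Thm.~3]{SG} is necessary if the conclusion is to hold for all cache sizes.

\begin{theorem}
\label{thm:iff}
Fix $K\ge2$ and the libraries. Then $\Rms(\bM)=R^*(\bM)$ for all $\bM\in[0,T]^K$ if and only if $N_1=\dots=N_L$.
\end{theorem}

\begin{IEEEproof}
Sufficiency is the argument of \cite{SG}. Suppose all libraries have $N$ files. Restrict a code to the patterns in which each user requests the same index from every library. The result is a code for one library of $N$ files of $F$ bits. So $R^*$ is at least the optimal rate of that library, and the allocation $m^{(\ell)}_k=\alpha^{(\ell)}M_k$ attains this rate.

For necessity, let $N>N'$ be the two largest distinct values of $N_\ell$. Let $a$ and $a'$ be the sums of $\alpha^{(\ell)}$ over the libraries with $N$ and $N'$ files, respectively. Put $\rho=(a+a')/2$ and
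\begin{equation*}
D_1=\Phi(\rho),\quad D_2=\Phi(2\rho)-\Phi(\rho),\quad D_k=0\ \ (k\ge3).
\end{equation*}
Theorem \ref{thm:achK} gives $R^*\le\rho$. With $q=\min\{a,\rho\}$ we have $\Phi(\rho)=Nq+N'(\rho-q)$ and $\Phi(2\rho)=Na+N'a'$. Hence
\begin{equation}
D_1+D_2=2\Phi(\rho)-(N-N')(2q-a),
\label{eq:gap}
\end{equation}
where $2q-a=\min\{a,a'\}>0$.

Suppose some allocation has rates $r_\ell$ with $\sum_\ell r_\ell\le\rho$. Let $u^{(\ell)}_k$ be the numbers in \eqref{eq:one} and \eqref{eq:single} for Library $\ell$. By \eqref{eq:one}, $\Phi(\rho)\le\sum_\ell N_\ell u_1^{(\ell)}$. On the other hand, $\Phi(\rho)$ is the maximum of $\sum_\ell N_\ell x_\ell$ subject to $0\le x_\ell\le\alpha^{(\ell)}$ and $\sum_\ell x_\ell\le\rho$. So $(u_1^{(\ell)})_\ell$ is a maximizer. Every maximizer has total $\rho$, of which $q$ lies on the libraries with $N$ files. In particular, $u_1^{(\ell)}=r_\ell$ for all $\ell$.

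For a library with $N$ files, \eqref{eq:single} with $(k_1,k_2)=(2,1)$ now gives
\begin{align*}
d_1+d_2&\le2r_\ell+(N-1)\alpha^{(\ell)}\\
&=2Nr_\ell-(N-1)(2r_\ell-\alpha^{(\ell)}).
\end{align*}
For every other library, \eqref{eq:one} gives $d_1+d_2\le2N_\ell r_\ell$. Adding these bounds,
\begin{equation*}
D_1+D_2\le2\Phi(\rho)-(N-1)(2q-a).
\end{equation*}
This contradicts \eqref{eq:gap}, since $N'\ge2$. Thus $\Rms>\rho\ge R^*$.
\end{IEEEproof}

The next theorem confirms the conjectured optimality of memory-sharing in a range of the original equal-cache model. It also shows that this optimality is not robust.

\begin{theorem}
\label{thm:edge}
Suppose $(K-1)N_L\le(K+1)N_1$.
\begin{enumerate}
\item If all caches have the same size $M\ge(1-1/K)T$, then $\Rms=R^*=\Phi^{-1}(K(T-M))/K$.
\item Suppose also that $N_1<N_L$ and $(K-1)N_L<(K+1)N_1$. Let $\sum_kM_k=(K-1)T$, with the $M_k$ sufficiently close to each other but not all equal. Then $R^*=1/K<\Rms$.
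\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The function $\Phi^{-1}$ is convex and vanishes at $0$, so $j=K$ attains the maximum in \eqref{eq:K}. Thus $R^*=z/K$ with $z=\Phi^{-1}(K(T-M))$. To attain this rate by memory-sharing, let every user store $[z,1)$. Cut each library's part of $[0,z)$ into $K$ equal pieces, let User $k$ store all but the $k$th, and send one XOR per library. The rate is $z/K$ and each deficit is $\Phi(z)/K=T-M$.

2) Since $N_1<N_L$, the concave function $\Phi$ is not linear on $[0,1]$. Hence $\Phi(j/K)>jT/K$ for $0<j<K$. For nearly equal deficits with sum $T$, formula \eqref{eq:K} therefore gives $R^*=1/K$.

Choose $c$ with $\max\{1,\frac{K-1}{K+1}N_L\}<c<N_1$. Fix an optimal allocation and consider one library, in the notation of \eqref{eq:single}. Put $x=\sum_ku_k-\alpha$ and $g=\sum_k(r-u_k)\ge0$. Applying \eqref{eq:single} to the sequence $1,\dots,K$ and to its reverse gives
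\begin{align*}
\sum_kd_k-N\alpha&\le x+(N-1)\min\Big\{x,\frac{K-1}{2}\,g\Big\}\\
&\le cx+(N-c)\frac{K-1}{2}\,g\\
&\le c(x+g)=c(Kr-\alpha).
\end{align*}
The second step bounds the minimum by an average with the positive weights $\frac{c-1}{N-1}$ and $\frac{N-c}{N-1}$. The third step uses $(N-c)(K-1)<2c$. Equality throughout therefore forces $g=0$ and $x=0$, that is, $u_k=r=\alpha/K$ for all $k$.

Summed over the libraries, the left sides give $0$ and the right sides give $c(K\Rms-1)$. If $\Rms=1/K$, equality holds in every library. Then \eqref{eq:one} gives $D_k\le T/K$ for all $k$. Since the deficits add up to $T$, they are all equal, contrary to our assumption.
\end{IEEEproof}

\subsection{The Price of Memory-Sharing}

\begin{theorem}
\label{thm:price}
For $K=2$, all libraries and all cache sizes satisfy
\begin{equation*}
\Rms(\bM)\le\tfrac43R^*(\bM).
\end{equation*}
Conversely, for every $K\ge2$ and every integer $n\ge2$ there is a network with two libraries, of $n$ and $3n+1$ files, in which $R^*=1/K$ and
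\begin{equation*}
\Rms\ge\Big(\frac43-\frac1{3n}\Big)R^*.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:two}, the optimal two-user rate is attained by time-sharing between the scheme in the proof of Theorem \ref{thm:ach2} and its mirror image. It suffices to turn that scheme into a memory-sharing scheme with the same caches and at most $4/3$ times the rate.

Only the transmission $V_1(E_2)\oplus V_2(E_3)$ mixes libraries. Cut $E_2$ and $E_3$ into matching intervals $I\subseteq E_2$ and $I'\subseteq E_3$, each contained in one library. Consider one pair, of length $w$. Let the libraries of $I$ and $I'$ have $N$ and $N'$ files. Since $I$ lies to the left of $I'$, we have $\theta=N'/N\le1$. This pair uses memory $wN'$ at User 1, memory $wN$ at User 2, and rate $w$. We can use the same memory in two other ways.
\begin{itemize}
\item Both users store $I'$, and User 2 stores a fraction $1-\theta$ of $I$. The missing bits are sent uncoded, at rate $w(1+\theta)$.
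\item The users store complementary halves of $I'$. They also store complementary parts of $I$, a fraction $\theta/2$ at User 1 and $1-\theta/2$ at User 2. One XOR serves $I'$ and one zero-padded XOR serves $I$. The rate is $w/2+w(1-\theta/2)$.
\end{itemize}
Neither option mixes libraries. The first has rate at most $4w/3$ when $\theta\le1/3$, and the second when $\theta\ge1/3$. This proves the upper bound.

For the lower bound, let $N_1=n$, $N_2=3n+1$, $\alpha^{(1)}=(K-1)/K$ and $\alpha^{(2)}=1/K$. Take
\begin{equation*}
D_1=\frac{3n+1}{K},\qquad D_2=\dots=D_K=\frac nK.
\end{equation*}
Then $D_1+\dots+D_j=\Phi(j/K)$ for all $j$. Theorem \ref{thm:K} with $j=1$ gives $R^*=1/K$.

Fix an optimal allocation, with rates $r_1$ and $r_2$. In Library 1, \eqref{eq:one} gives $2d_1+d_2\le3nr_1$. In Library 2, add \eqref{eq:one} for User 1 to \eqref{eq:single} for $(k_1,k_2)=(2,1)$. This gives
\begin{align*}
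2d_1+d_2&\le2u_1+u_2+3n(\alpha^{(2)}+r_2)\\
&\le\frac{3n+3}{K}+3nr_2.
\end{align*}
The left sides for the two libraries add up to $2D_1+D_2=(7n+2)/K$. Hence $\Rms\ge(4n-1)/(3nK)$.
\end{IEEEproof}

In this example the caches are large and the rate is small. Our last result shows that a constant-factor loss also occurs with many users whose caches together hold just one copy of the data.

\begin{theorem}
\label{thm:many}
Let $K$ be a multiple of $6$ and let $n\ge K^2$ be an integer. Take two libraries with $N_1=4n+K$, $N_2=9n+K$ and $\alpha^{(1)}=\alpha^{(2)}=1/2$. Give half of the users caches of size $N_1/K$ and the other half caches of size $N_2/K$. Then
\begin{equation*}
R^*\le\frac{K-1}{2},\qquad \Rms\ge\frac{13}{12}\cdot\frac K2-2.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Call the two kinds of users weak and strong. Cut $[0,1)$ into $K$ intervals of length $1/K$ and let User $k$ store one of them, $E_k$. The weak users take the intervals of Library 1 and the strong users those of Library 2. As in \cite{MN}, the server sends $V_k(E_j)\oplus V_j(E_k)$ for every pair of users. The rate is $(K-1)/2$.

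Now consider one library with $N>K$ files $W_1,\dots,W_N$ of size $\alpha$, memories $m_k$ and rate $r$. Let distinct users $k_1,\dots,k_t$ request $W_1,\dots,W_t$, and put $Z^j=(Z_{k_1},\dots,Z_{k_j})$. By \cite[Lemma~2]{YMA},
\begin{equation*}
rF\ge\sum_{j=1}^tH(W_j|Z^j,W_{<j})-o(F).
\end{equation*}
This holds for any cache sizes, since by Fano's inequality the $j$th term is at most $H(X|Z^{j-1},W_{<j})-H(X|Z^j,W_{\le j})+o(F)$, where $X$ is the broadcast.

Average over all numberings of the files. The average of $H(W_i|Z^j,W_{<i})$ is nonincreasing in $i$, and its sum over $i\ge j$ is at least $(N-j+1)\alpha F-H(Z^j)$. So the average of the $j$th term above is at least $\alpha F-H(Z^j)/(N-K)$, and
\begin{equation}
r\ge t\alpha-\sum_{i=1}^t\frac{t-i+1}{N-K}\,m_{k_i}.
\label{eq:order}
\end{equation}

Write $K=6b$. For Library 1, average \eqref{eq:order} over the sequences that consist of all $3b$ weak users and any $b$ strong users, in any order. The memory of a weak user then has coefficient $\frac{4b+1}{8n}$, and that of a strong user has coefficient $\frac{4b+1}{24n}$. For Library 2, average over the orderings of all $6b$ users in which the weak users come first. The coefficients are then $\frac{9b+1}{18n}$ and $\frac{3b+1}{18n}$.

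In both libraries the coefficient is at most $\frac{b+1}{2n}$ for a weak user and at most $\frac{b+1}{6n}$ for a strong user. The weak users have total memory $N_1/2$ and the strong users have total memory $N_2/2$. Adding the two bounds,
\begin{align*}
\Rms&\ge5b-\frac{(b+1)(3N_1+N_2)}{12n}\\
&=\frac{13b-7}{4}-\frac{(b+1)K}{3n}\ \ge\ \frac{13b}{4}-2,
\end{align*}
which is the claimed bound.
\end{IEEEproof}

\section{Conclusion}

For libraries with at least two files each, having equally many files is exactly the condition under which memory-sharing is optimal for all cache sizes. For two users we found the optimal rate and showed that the worst-case loss of memory-sharing is a factor of $4/3$. For $K$ users we found the optimal rate when the total memory is large and the numbers of files are close. It remains to be seen whether three or more users can gain more than $4/3$ from coding across libraries. For equal caches, our results establish the optimality of memory-sharing conjectured in \cite{SG} in the range of Theorem \ref{thm:edge}, but not in general.

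\begin{thebibliography}{10}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{SG}
S.~Sahraei and M.~Gastpar, ``Multi-library coded caching,'' arXiv:1601.06016, 2016.

\bibitem{WLTL}
S.~Wang, W.~Li, X.~Tian, and H.~Liu, ``Coded caching with heterogenous cache sizes,'' arXiv:1504.01123, 2015.

\bibitem{IZY}
A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``Coded caching for heterogeneous systems: An optimization perspective,'' arXiv:1810.08187, 2018.

\bibitem{YG}
Q.~Yang and D.~G\"und\"uz, ``Coded caching and content delivery with heterogeneous distortion requirements,'' \emph{IEEE Trans. Inf. Theory}, 2018.

\bibitem{CPW}
C.-H. Chang, B.~Peleato, and C.-C. Wang, ``Coded caching with full heterogeneity: Exact capacity of the two-user/two-file case,'' \emph{IEEE Trans. Inf. Theory}, 2022.

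\bibitem{HKD}
J.~Hachem, N.~Karamchandani, and S.~Diggavi, ``Coded caching for multi-level popularity and access,'' arXiv:1404.6563; and ``Effect of number of users in multi-level coded caching,'' arXiv:1504.05931.

\bibitem{Cao}
D.~Cao, D.~Zhang, P.~Chen, N.~Liu, W.~Kang, and D.~G\"und\"uz, ``Coded caching with heterogeneous cache sizes and link qualities: The two-user case,'' arXiv:1802.02706, 2018.

\bibitem{Tian}
C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' arXiv:1611.00024, 2016.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' arXiv:1702.04563, 2017.

\end{thebibliography}

\end{document}
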